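# A Short Proof of the Accuracy of Quad-Term Separable Likelihoods in Fusion Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Separable likelihoods allow a sensor network to estimate its latent parameters from the outputs of single sensor filters. Üney, Mulgrew and Clark bounded the divergence of their quad-term separable likelihood from the exact likelihood, and showed that it is more accurate than the earlier dual-term approximation when the sensors are equivalent. We give a short, self-contained proof of this result. The proof multiplies density ratios first and takes expectations last, so that each part follows from one line of algebra. The only information inequality used is the non-negativity of the Kullback-Leibler divergence. The argument also removes half of the terms from the original entropy bound, and gives the difference between the errors of the two approximations exactly.

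## I. Introduction

Sensors that track common objects often need to estimate parameters of their joint state space model, such as their own locations. The exact likelihood of these parameters requires a filter with access to several measurement histories at once. Such a filter is expensive, and it is unavailable when the nodes exchange only their local filtering distributions.

Üney, Mulgrew and Clark developed two surrogates that avoid joint filtering. The dual-term likelihood is analysed in [2]. The quad-term likelihood was announced in [3] and is treated fully in [1]. The main theoretical result of [1] is an accuracy guarantee in four parts:

1. The Kullback-Leibler divergence (KLD) of the quad-term update is at most an average of two mutual information (MI) terms [1, Proposition 4.1].
2. It is also bounded in terms of the entropies of the state [1, Corollary 4.2].
3. These bounds add over a time window [1, Corollary 4.3].
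4. For equivalent sensors, both the KLD and the entropy bound are smaller than those of the dual-term update [1, Appendix D].

The proof in [1], which is the simplest we know of, treats the two current measurements one after the other. It splits both MI terms by the chain rule and applies the data processing inequality four times. For the comparison, it imports a formula for the dual-term KLD from [2], expands seven MI terms into entropies (one of them in two ways), and cancels the common terms.

In this article, we keep the current measurements together as one variable and work with ratios of densities. The chain rule splittings then disappear, and one use of Bayes' rule per sensor gives a stronger entropy bound. The two surrogates are compared by dividing one by the other. The exact likelihood cancels at the outset, so neither KLD has to be expanded and no result of [2] is needed.

The tools are classical. The quad-term update is a logarithmic opinion pool (see [4] for a survey). Heskes [5] showed that the KLD of such a pool is the average KLD of its members less a non-negative term. This principle underlies Part 1 both here and in [1], and for that part we only shorten the derivation. The form of Bayes' rule used for Part 2 is Besag's candidate's formula [6], and its average is the textbook proof of the data processing inequality [7]. Our contribution is the shorter route through Parts 2 and 4, together with the sharper statements it yields.

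Section II gives the model and the two approximations. Section III states the results, and Section IV illustrates their sharpness and scope. We conclude in Section V. The proofs are collected in the Appendix.

## II. Problem Definition

### A. Probabilistic model

Consider sensors $i$ and $j$ observing a single or multi-object state process $\mathcal X_k$, in a model with parameter $\Theta$. As in [1, Sec. IV], the data associations are fixed at an arbitrary configuration. For a given time $k$, write

$$
X=\mathcal X_k,\qquad A=\mathcal Z^i_{1:k-1},\qquad B=\mathcal Z^j_{1:k-1},\qquad Z=(Y,W)=(\mathcal Z^i_k,\mathcal Z^j_k)
$$

for the state, the two histories and the pair of current measurements.

Every density, entropy and MI below is also conditioned on $\Theta$, which we omit from the notation. The expectation $E$ is over all variables, including $\Theta$. Densities are taken with respect to fixed $\sigma$-finite measures and their products. Inside an expectation they are evaluated at the random variables, where the model's conditional densities are positive almost surely.

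We need only one property of the state space model, namely that the current measurements depend on the past through the current state:

$$
p(Z|X,A,B)=p(Z|X). \tag{1}
$$

Conditional entropy and MI are given by

$$
H(U|S)=-E\log p(U|S),\qquad I(U;V|S)=E\log\frac{p(U|V,S)}{p(U|S)}. \tag{2}
$$

In statements that involve entropies, the logarithms of the model's conditional densities are assumed integrable, as is implicit in [1]. Then $I(U;V|S)=H(U|S)-H(U|V,S)$.

We use *Gibbs' inequality* [7] in the following form, which results from $\log x\ge 1-1/x$. For any conditional probability density $f$, the variable $\log[p(U|S)/f(U|S)]$ has an integrable negative part. Its mean is non-negative, and is zero only if $f(\cdot|S)=p(\cdot|S)$ almost surely. In particular, MI is non-negative.

### B. Statement of the problem

The centralised likelihood update and the two single-history predictions of $Z$ are

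$$
p=p(Z|A,B),\qquad a=p(Z|A),\qquad b=p(Z|B).
$$

Denote the marginals of $a$ by $a_Y=p(Y|A)$ and $a_W=p(W|A)$, and those of $b$ by $b_Y$ and $b_W$.

The quad-term update $q$ of [1] is the normalised square root of

$$
p(Y|B,W)\,p(W|B)\,p(W|A,Y)\,p(Y|A).
$$

The first two factors multiply to $b$ and the last two to $a$. Hence $q$ and the dual-term update $u$ of [2] are

$$
q=\frac{\sqrt{ab}}{\kappa},\quad \kappa=\int\!\sqrt{ab}\,\mathrm dz,\qquad\qquad u=b_Y\,a_W. \tag{3}
$$

Here $\kappa>0$ almost surely, because $ab$ is almost surely positive at the observed $Z$.

Following [1], we measure the error of an update $f$ by the conditional KLD

$$
D(p\|f)=E\log(p/f).
$$

The problem is to bound $D(p\|q)$ and to compare it with $D(p\|u)$.

## III. Accuracy of Quad-Term Separable Likelihoods

### A. Approximation quality

**Proposition 3.1.** *The quad-term update satisfies*

$$
D(p\|q)\le \tfrac12 I(Z;A|B)+\tfrac12 I(Z;B|A). \tag{4}
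$$

This is Proposition 4.1 of [1]. Its proof, in Appendix A, requires neither (1) nor finite entropies. Under (1), the measurements in (4) can be replaced by the state.

**Corollary 3.2.** *We have $D(p\|q)\le\Gamma\le\Gamma_q$, where*

$$
\Gamma=\tfrac12\big[H(X|A)+H(X|B)\big]-H(X|A,B), \tag{5}
$$

$$
\begin{aligned}
\Gamma_q=\Gamma&+\tfrac12\big[H(X|B,W)-H(X|A,B,W)\big]\\
&+\tfrac12\big[H(X|A,Y)-H(X|A,B,Y)\big].
\end{aligned} \tag{6}
$$

Appendix B contains the proof. The bound in [1, Corollary 4.2] is $\Gamma_q$. Its posterior entropies can therefore be dropped, as the prediction entropies alone control the error.

### B. The pairwise likelihood and the dual-term alternative

Let us restore the time index. Over a window of length $t$, the exact likelihood of the sensor pair is $l=\prod_{k=1}^t p_k$, and the quad-term likelihood is $\tilde l=\prod_{k=1}^t q_k$.

**Corollary 3.3.** *We have $D(l\|\tilde l)=\sum_{k=1}^t D(p_k\|q_k)$. Consequently, each of the bounds in Proposition 3.1 and Corollary 3.2, summed over $k$, bounds $D(l\|\tilde l)$.*

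**Proof.** As in [1], take the expectation of $\log(l/\tilde l)=\sum_k\log(p_k/q_k)$. ∎

The comparison with the dual-term update involves three quantities:

$$
\begin{aligned}
\epsilon&=I(Y;W|A)+I(Y;W|B)\ \ge 0,\\
\delta&=H(Y|B)+H(W|A)-H(Y|A)-H(W|B),\\
\Gamma_u&=H(X|A)+H(X|B)-H(X|A,B)\\
&\qquad-\max\{H(X|A,B,Y),\,H(X|A,B,W)\}.
\end{aligned}
$$

The first measures the dependence between the two current measurements. The second measures how much better the sensors are predicted by their own histories than by each other's. The third is the entropy bound for the dual-term update, as quoted from [2] in [1, Appendix D].

**Proposition 3.4.** *(i) The errors of the two updates satisfy*

$$
D(p\|u)-D(p\|q)=E\log\frac1\kappa+\frac{\epsilon+\delta}{2}\ \ge\ \frac{\epsilon+\delta}{2}. \tag{7}
$$

*Thus $D(p\|q)<D(p\|u)$ whenever $\delta>-\epsilon$. If $\delta=0$, this strict inequality holds unless $q=u$ almost surely.*

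*(ii) For arbitrary sensors, $\Gamma\le\Gamma_u/2$. If $H(X|A,B,Y)=H(X|A,B,W)$, then also*

$$
\Gamma_u-\Gamma_q=\tfrac12 I(X;Y|A)+\tfrac12 I(X;W|B)\ \ge 0. \tag{8}
$$

The proof is in Appendix C. In [1], the KLDs are compared under the conditions $\delta=0$ (equivalent sensors) and $\epsilon>0$, with the remark that a discrepancy of up to $\epsilon$ in the first condition is tolerable. Part (i) covers both cases.

The entropy bounds are compared in [1] under the hypothesis of (8). The inequality is strict exactly when some sensor's current measurement carries information on the state beyond its own history, which is tacitly assumed there.

## IV. Examples

*Sharpness.* Let $k=2$ and $\mathcal X_1=(S,T)$, where $S$ and $T$ are independent fair bits. Sensor $i$ reads the first coordinate of the state without noise and sensor $j$ reads the second, so $A=S$ and $B=T$. Take $\mathcal X_2=(S\oplus T,S\oplus T)$, with $\oplus$ denoting addition modulo two. Then $p$ is a point mass, $a=b=q$ is uniform on $\{00,11\}$, and $u$ is uniform on all four pairs. Hence

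$$
D(p\|q)=\Gamma=\Gamma_q=\log2,\qquad D(p\|u)=\Gamma_u=2\log 2.
$$

Proposition 3.1, Corollary 3.2 and the bound $\Gamma\le\Gamma_u/2$ all hold with equality.

*Need for a condition on the sensors.* In the same setting, take $\mathcal X_2=(T\oplus N_1,S\oplus N_2)$ with independent Bernoulli$(1/4)$ noises. Now $u=p$, whereas $a=a_W/2$ and $b=b_Y/2$ give $q\propto\sqrt p$. Since $p$ is positive and not uniform, $q\ne p$. The dual-term update is therefore strictly better in this model.

*Self-localisation.* In the linear Gaussian example of [1, Sec. VII], the laws of $Y$ and $W$ given $X$ differ only by a shift determined by $\Theta$ and a fixed reordering of entries. By (1), the same is true given $A$ or given $B$. These operations preserve entropy, so $\delta=0$. For $k\ge2$, both measurements of an object contain the same new process noise, so they are correlated given either history and $\epsilon>0$. The quad-term update is strictly better at each such step.

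## V. Conclusions

The accuracy guarantee of [1] follows from three pointwise relations between density ratios, given in (9)–(11) below. They also show that the quad-term error is bounded by prediction entropies alone, and that this bound is at most half of the dual-term bound for any pair of sensors. For equivalent sensors, the quad-term update is strictly more accurate unless the two updates coincide.

## Appendix

### A. Proof of Proposition 3.1

Integrating $\sqrt{ab}\le(a+b)/2$ gives $\kappa\le1$, with equality only if $a=b$ almost everywhere. By (3),

$$
\Big(\frac pq\Big)^2\le\frac pb\cdot\frac pa. \tag{9}
$$

Apply $E\log$. By (2), the factors on the right give $I(Z;A|B)$ and $I(Z;B|A)$. ∎

### B. Proof of Corollary 3.2

By Bayes' rule and (1), we have $p=p(Z|X)\,p(X|A,B)/p(X|A,B,Z)$. The same formula with $A$ deleted gives $b$. Dividing one by the other,

$$
\frac pb=\frac{p(X|A,B)}{p(X|B)}\bigg/\frac{p(X|A,B,Z)}{p(X|B,Z)}. \tag{10}
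$$

Applying $E\log$ gives

$$
I(Z;A|B)=I(X;A|B)-I(X;A|B,Z)\le H(X|B)-H(X|A,B).
$$

The same holds with $A$ and $B$ exchanged, so (4) yields $D(p\|q)\le\Gamma$. Each bracket in (6) is an MI, so $\Gamma\le\Gamma_q$. ∎

### C. Proof of Proposition 3.4

(i) The difference $D(p\|u)-D(p\|q)$ equals $E\log(q/u)$. By (3),

$$
\Big(\frac qu\Big)^2=\frac1{\kappa^2}\cdot\Big(\frac{a}{a_Ya_W}\cdot\frac{b}{b_Yb_W}\Big)\cdot\frac{a_Y\,b_W}{b_Y\,a_W}. \tag{11}
$$

Under $E\log$, the second factor gives $\epsilon$ and the third gives $\delta$, by their definitions. Since $\kappa\le1$, this proves (7).

Suppose that $\delta=0$ and the two errors are equal. Then (7) forces $\epsilon=0$ and $\kappa=1$ almost surely. The former gives $a=a_Ya_W$ and the latter gives $a=b$. Hence $q=a=b_Ya_W=u$.

(ii) Both claims follow by subtracting the definitions. First,

$$
\Gamma_u-2\Gamma=\min\{I(X;Y|A,B),\,I(X;W|A,B)\}\ge0.
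$$

Second, if the two entries of the maximum in $\Gamma_u$ agree, all entropies conditioned on both histories cancel from $\Gamma_u-\Gamma_q$, as observed in [1]. What remains is

$$
\tfrac12\big[H(X|A)-H(X|A,Y)\big]+\tfrac12\big[H(X|B)-H(X|B,W)\big],
$$

which is (8). ∎

## References

[1] M. Üney, B. Mulgrew, and D. E. Clark, "Latent parameter estimation in fusion networks using separable likelihoods," *IEEE Trans. Signal Inf. Process. Netw.*, 2018; arXiv:1708.00842.

[2] M. Üney, B. Mulgrew, and D. E. Clark, "A cooperative approach to sensor localisation in distributed fusion networks," *IEEE Trans. Signal Process.*, vol. 64, no. 5, 2016.

[3] M. Üney, B. Mulgrew, and D. Clark, "Distributed estimation of latent parameters in state space models using separable likelihoods," in *Proc. IEEE ICASSP*, 2016.

[4] G. Koliander, Y. El-Laham, P. M. Djurić, and F. Hlawatsch, "Fusion of probability density functions," *Proc. IEEE*, vol. 110, no. 4, 2022; arXiv:2202.11633.

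[5] T. Heskes, "Selecting weighting factors in logarithmic opinion pools," in *Advances in Neural Information Processing Systems 10 (NIPS 1997)*.

[6] J. Besag, "A candidate's formula: A curious result in Bayesian prediction," *Biometrika*, vol. 76, no. 1, p. 183, 1989.

[7] T. M. Cover and J. A. Thomas, *Elements of Information Theory*. New York: Wiley, 1991.
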